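# Thin-BPTT: The Optimal Memory of Online Recurrent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a recurrent network with $n$ units on a sequence of length $T$ can be computed in one pass by storing the history, which takes order $nT$ numbers, or by real-time recurrent learning, which takes $n^3$. Many methods trade accuracy for memory, but the best possible trade-off has not been known. We determine it up to logarithmic factors, over all randomized online methods and for every rate at which gradient contributions decay with their age. A small constant relative error already requires $\Omega(\min\{nT,n^3\})$ bits, even for ReLU or tanh networks whose gradients do not explode. The same bound holds for two stacked diagonal linear recurrences with a nonlinearity between them. Below cubic memory, the optimal trade-off is attained by Thin-BPTT, which backpropagates to a randomly thinned set of past steps and needs no knowledge of the decay rate. Finally, we show that the obstacle is not specific to gradients. On a teacher–student problem, every learning rule with $S\ge n$ bits of working memory needs order $\min\{nT,n^3\}/S$ times more training sequences than a rule with full memory.

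## 1 Introduction

For more than three decades, gradients of recurrent networks have come from two algorithms. Backpropagation through time (BPTT; Werbos, 1990) records the trajectory and traverses it backwards, so its memory grows with the sequence. Real-time recurrent learning (RTRL; Williams and Zipser, 1989) carries the derivative of every unit with respect to every weight. Its memory is independent of the sequence length but cubic in the width.

Neither is affordable for a wide network on a long stream, and a large literature looks for something in between. It includes truncation (Williams and Peng, 1990; Tallec and Ollivier, 2017), unbiased sketches (Tallec and Ollivier, 2018; Mujika et al., 2018; Benzing et al., 2019), and sparse or local rules (Murray, 2019; Bellec et al., 2020; Menick et al., 2021). The common hope is an accurate gradient from about as much memory as the weights occupy. To our knowledge, no lower bound for general methods says whether this is possible. We settle the underlying question:

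> *How much memory does an online method need to estimate a recurrent gradient to a given accuracy?*

### 1.1 Background

Fix a $1$-Lipschitz activation $\phi:\mathbb R\to\mathbb R$, applied coordinatewise. We study the network
$$z_t=Wh_{t-1}+x_t,\qquad h_t=\phi(z_t),\qquad h_0=0, \tag{1}$$
with $W\in\mathbb R^{n\times n}$. A *run* consists of $W$, inputs $x_1,\dots,x_\tau$ with $\tau\le T$, and a vector $v$, the derivative of the loss with respect to $h_\tau$. We only consider runs in which $\phi$ is differentiable at every preactivation. Put
$$D_t=\operatorname{diag}\phi'(z_t),\qquad P_{t,u}=D_tW\cdots D_{u+1}W,\qquad Q_{t,u}=P_{t,u}D_u,$$
with $P_{u,u}=I$. Thus $P_{t,u}=\partial h_t/\partial h_u$ and $Q_{t,u}=\partial h_t/\partial z_u$.

At time $t$, step $u$ has *lag* $t+1-u$. The gradient splits by lag:
$$G=\nabla_W\langle v,h_\tau\rangle=\sum_{s=1}^{\tau}g_s,\qquad g_{\tau+1-u}=Q_{\tau,u}^\top v\,h_{u-1}^\top. \tag{2}$$

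We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $s\wedge n=\min\{s,n\}$. We also set
$$\lambda_T=\sum_{s=1}^T\frac1s,\qquad S_0=\min\{nT,n^3\}.$$

## 2 The Algorithm

To evaluate the term $g_s$, a method needs one hidden state and one Jacobian. The Jacobian can be stored as $s$ diagonal matrices or as one dense matrix, so the term costs about $n(s\wedge n)$ numbers. Recent terms are cheaper, because they can share their diagonal matrices.

Thin-BPTT keeps the last $\mu$ steps in full and spends the same expected memory on each older dyadic range of lags. It retains a step of lag $s$ with probability
$$p_s=1\quad(s\le\mu),\qquad p_s=\frac{\mu}{s\,(s\wedge n)}\quad(s>\mu). \tag{3}$$
These probabilities are nonincreasing. They can therefore be realized by giving each step a random lifetime, and a discarded step is never needed again.

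**Algorithm 1 (Thin-BPTT).** Input: an integer $\mu\ge1$. At each time $t$:

1. Create a record for step $t$ containing $h_{t-1}$. Give it an independent lifetime $L_t$ with $\mathbb P(L_t\ge s)=p_s$ for $s\le T$.
2. Delete every record whose lag exceeds its lifetime.
3. For each remaining record $u$ of lag $s>\mu$, update its own copy of $Q_{t,u}$. Store it as the list $(D_u,\dots,D_t)$ if $s\le n$, and as the matrix $D_tWQ_{t-1,u}$ otherwise.
4. Keep the last $\mu$ matrices $D_u$ in a shared window. The window serves the records of lag at most $\mu$ and initializes the copy of a record that reaches lag $\mu+1$.

Given $v$ at time $\tau$, return $\hat G=\sum g_s/p_s$, summed over the lags of the remaining records.

The estimate can be requested at any time, so the method also handles a loss at every step.

## 3 Memory Model

An *online method* knows $W$, $\phi$, $T$ and the current time, and has free access to a random seed $\omega$. At time $t$ it reads $(x_t,h_{t-1},z_t)$ and its previous memory $M_{t-1}$. It then writes a new binary string $M_t$. For each $t$ and $\omega$, the possible strings form a prefix-free set.

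After the last step, the method is told that the run has ended and receives $v$. It computes $\hat G$ from $M_\tau$, $v$, $\omega$ and the data of that step. Its *memory* on a class of runs is the supremum of $\mathbb E|M_t|$ over runs and times.

The forward pass is free and computation is unrestricted. The only constraint is that past inputs cannot be read again unless they were stored. The model therefore covers finite-precision implementations of all the methods mentioned above. Our findings come down to one statement:

> Up to logarithmic factors, no online method has a better worst-case error than Thin-BPTT with the same memory, until the memory is large enough for RTRL.

We make four **contributions**.

1. **Optimality of cubic memory.** A small constant relative error needs $\Omega(\min\{nT,n^3\})$ bits (Theorem 4.1). Two layers of diagonal linear recurrence already force this cost (Corollary 4.2).

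2. **One estimator for all decay rates.** Thin-BPTT is unbiased, and its only parameter is the memory budget (Theorem 4.3).

3. **The complete trade-off.** We give matching upper and lower bounds for every decay profile and accuracy, for both unbiased and biased methods (Theorem 4.4).

4. **A tight bound for learning.** Limited working memory increases the sample complexity of every learning rule, whether or not it uses gradients (Theorem 4.5).

## 4 Optimal Memory

The lower bounds need only a mild form of nonlinearity.

**Assumption 4.1.** There are points $z^+,z^-$ at which $\phi$ has derivatives $\gamma^+,\gamma^-$ such that $\gamma^+\ne0$, $\gamma^+\ne\gamma^-$ and $\phi(z^+)\ne\phi(z^-)$.

For ReLU one can take $z^\pm=\pm1$. For tanh and the logistic sigmoid one can take $z^+=0$ and $z^-=1$. We also exclude exploding gradients, so that the lower bounds do not come from numerical instability.

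**Assumption 4.2 (stable runs).** We have $\|v\|\le1$, and $\|W\|_{\rm op}$, $\|h_t\|_\infty$ and $\|P_{t,u}\|_{\rm op}$ are at most $\Lambda$ for all $1\le u\le t\le\tau$.

Throughout, Assumption 4.1 holds, $n\ge20$, $T\ge5$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0\ge1$ depends only on $\phi$ (Lemma C.2). The letters $c,C$ denote positive constants depending only on $\phi$. All proofs are in the appendix.

### 4.1 Memory Complexity – Relative Error

**Theorem 4.1.**

(i) An online method with $\mathbb E\|\hat G-G\|^2\le c\|G\|^2$ on all stable runs has memory at least $cS_0$.

(ii) An online method with $\mathbb E\hat G=G$ and $\mathbb E\|\hat G-G\|^2\le V\|G\|^2$ on all stable runs has memory at least $cS_0/(1+V)$.

Both bounds are tight up to the word length. The cheaper of BPTT and RTRL stores $O(S_0)$ numbers. Running it with probability $1/(1+V)$ and rescaling the output matches (ii). In particular, when $T\ge n^2$, every unbiased method with $\tilde O(n^2)$ bits has worst-case relative variance $\tilde\Omega(n)$, where tildes hide logarithms.

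A known way around the cubic cost is to make the recurrence diagonal. For one layer, RTRL then needs only $O(n^2)$ numbers (Mozer, 1989; Zucchet et al., 2023). Exact and equally cheap extensions to several layers have been missing (Irie et al., 2024). Consider
$$y_t=\Gamma_1y_{t-1}+U_1u_t,\qquad y'_t=\Gamma_2y'_{t-1}+U_3\,\phi(U_2y_t+x_t). \tag{4}$$
Here $\Gamma_1,\Gamma_2$ are diagonal, all widths are at most $n$, and $(u_t,x_t)$ is the input. The second layer may be complex, as is usual for such models, and the loss is $\operatorname{Re}\langle v,y'_\tau\rangle$. The method again sees the current forward step for free.

**Corollary 4.2.** An online method that estimates the gradient $G$ of (4) with respect to $U_1$, with $\mathbb E\|\hat G-G\|^2\le\|G\|^2/10$ on every run, has memory at least $cS_0$.

### 4.2 Memory Complexity – Arbitrary Decay

Old steps often contribute little to the gradient. Thin-BPTT benefits from this automatically.

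**Theorem 4.3.** Let $\delta\in(0,1]$. On stable runs, Algorithm 1 can be implemented with memory $O\big(n\mu\lambda_T\log(nT\Lambda/\delta)\big)$ so that $\mathbb E\hat G=G$ and
$$\mathbb E\|\hat G-G\|^2\le\frac1\mu\sum_{s>\mu}s\,(s\wedge n)\,\|g_s\|^2+\delta^2 .$$

To compare this with other methods, we prescribe how fast the contributions decay.

**Assumption 4.3 (decay profile).** For given numbers $1\ge a_1\ge\dots\ge a_T>0$, the run satisfies $\|g_s\|\le a_s$ for all $s\le\tau$.

Let $S_{\rm all}(\varepsilon)$ be the least memory of an online method with $\mathbb E\|\hat G-G\|^2\le\varepsilon^2$ on all runs satisfying Assumptions 4.2 and 4.3. Let $S_{\rm unb}(\varepsilon)$ be the same quantity for unbiased methods. Define
$$\sigma_s=\frac{s\,a_s}{\varepsilon},\qquad \psi_s=n\min\big\{s,\ n^2,\ (s\wedge n)\,\sigma_s^2\big\},$$
$$\Psi(\alpha)=\max\{\psi_s:\ 5\le s\le T,\ \sigma_s\ge\alpha\},$$
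where an empty maximum is zero. The ratio $\sigma_s$ compares the total contribution of the lags near $s$ with the permitted error.

**Theorem 4.4.** Let $\mathcal L=\log\big(nT\Lambda(1+1/\varepsilon)\big)$. For every profile and every $\varepsilon>0$,
$$c\,\Psi(0)\ \le\ S_{\rm unb}(\varepsilon)\ \le\ C\mathcal L^3\big(n+\Psi(0)\big),$$
$$c\,\Psi(C)\ \le\ S_{\rm all}(\varepsilon)\ \le\ C\mathcal L^3\Big(n+\Psi\big(\tfrac1{2\lambda_T}\big)\Big).$$
The first upper bound is attained by Thin-BPTT, or by RTRL when the budget permits it. The second is attained in the same way after discarding the oldest lags.

The three terms of $\psi_s$ are three ways to handle the lags near $s$: store them, run RTRL, or sample $\sigma_s^2$ of them on average. The hardest range of lags determines the memory. Allowing bias helps only by letting the method ignore ranges whose whole contribution is below the error.

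### 4.3 Sample Complexity of Learning

A learning rule need not estimate gradients, so it might avoid the bounds above. We show that it cannot in general.

The learner receives $K$ independent input sequences from a known distribution. It reads each once, using at most $S$ bits of working memory. When a sequence $x$ ends, the learner sees a label $Y=f_\theta(x)+\xi$. Here $\xi$ is standard logistic noise, and $f_\theta(x)$ is the final value of a fixed unit of an unknown teacher network (1), minus a known constant.

The learner also has an unlimited long-term store. It may read the store at any time but write to it only between sequences. Everything that changes during a sequence, including a student's hidden state or weights, counts as working memory. At the end the learner outputs an arbitrary predictor $\hat f$. Its risk is $\mathbb E(\hat f(x)-f_\theta(x))^2$ on a fresh sequence.

**Theorem 4.5.** Let $T\ge n$. There are a family of ReLU teachers of width $n$ and a distribution on sequences of length at most $T$ with the following property. For all $K\ge1$ and $n\le S\le S_0$, the minimax risk is
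$$\Theta\left(\min\left\{1,\ \frac{n^2}{K}\cdot\frac{S_0}{S}\right\}\right),$$
with absolute implied constants.

The factor $n^2/K$ is the usual parametric rate. For $T\ge n^2$, a rule that keeps a constant number of bits per weight therefore needs $\Omega(n)$ times more data than a rule with cubic memory.

## 5 Prior Work on Online Recurrent Learning

Marschall et al. (2020) survey approximations to RTRL. UORO (Tallec and Ollivier, 2018) and KF-RTRL (Mujika et al., 2018) are unbiased and store $O(n^2)$ numbers. Cooijmans and Martens (2019) analyze the variance of UORO. The closest optimality result that we know is due to Benzing et al. (2019), whose compression step has minimum variance within a class of Kronecker-sum approximations. That result does not constrain other representations of the past. Our lower bounds make no assumption on the representation.

Random truncation with reweighting was proposed by Tallec and Ollivier (2017). Beatson and Adams (2019) choose its distribution by balancing cost against variance. Such methods retain a whole suffix, so reaching lag $s$ costs $ns$ numbers. Combining an exact window with a sketch of the older past also appears in Tallec and Ollivier (2018), and Schmidhuber (1992) combines BPTT and RTRL exactly to reduce running time. Thin-BPTT builds on these ideas. What is new is the retention law (3) and the proof that it is optimal for all profiles at once.

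## 6 Examples and Limitations

**No decay.** For $a_s=1/T$ and $\varepsilon\le1$, Theorem 4.4 gives
$$S_{\rm unb}(\varepsilon)=\tilde\Theta\big(\min\{nT,\ n^2/\varepsilon^2,\ n^3\}\big).$$
The same holds for biased methods once $\varepsilon\le c$.

**Polynomial decay.** Let $a_s=s^{-3/2}$, $\varepsilon=1/n$ and $T=n^4$. The bias bound for truncation calls for a window of order $n^2$, which is as expensive as RTRL. In contrast, $\psi_s$ peaks at $s\approx n^{3/2}$. The optimal memory is $\tilde\Theta(n^{5/2})$, and Thin-BPTT attains it.

**Limitations.** We bound expected memory and do not optimize running time. Theorem 4.4 leaves logarithmic gaps, including one in the threshold for biased methods. Our hard networks have bounded Jacobian products but $\|W\|_{\rm op}>1$. We do not determine the trade-off under the stronger condition $\|W\|_{\rm op}\le1$.

# Appendix

## A Additional Literature Review

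**Memory in automatic differentiation.** Checkpointing (Griewank, 1992) saves memory by recomputing states. This requires reading the inputs again, which our model charges for. Oktay et al. (2021) and Bakong et al. (2026) reduce the cost of backpropagation by unbiased randomization. The reweighting in Algorithm 1 is that of Horvitz and Thompson (1952).

**Lower-bound techniques.** Lemma D.1 is the standard entropy argument for the one-way index problem (Kremer et al., 1999). The cancellation in Appendix C, where a register is read with opposite signs before and after it changes, goes back to Ben-Or and Cleve (1992). Appendix E bounds Fisher information by mutual information, following Barnes et al. (2020) and Barnes and Özgür (2021).

**Memory–sample trade-offs.** Raz (2016) and Sharan et al. (2019) restrict the memory kept *between* examples. Theorem 4.5 leaves that memory unlimited and restricts only what is kept *within* an example.

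## B Upper Bounds

*Rounding* a number means replacing it at random by one of its two neighbors in $\eta\mathbb Z$, in the way that preserves its mean. Every rounding uses fresh randomness.

### B.1 Proof of Theorem 4.3

**Exact arithmetic.** The terms $g_s$ are retained independently with probabilities $p_s$. Hence $\mathbb E\hat G=G$ and
$$\mathbb E\|\hat G-G\|^2=\sum_s\Big(\frac1{p_s}-1\Big)\|g_s\|^2\le\frac1\mu\sum_{s>\mu}s(s\wedge n)\|g_s\|^2 .$$
The window and its records hold at most $2n\mu$ numbers. A record of lag $s>\mu$ holds at most $2n(s\wedge n)$. The expected total is at most
$$2n\mu+\sum_{\mu<s\le T}2n(s\wedge n)\,p_s\le2n\mu\lambda_T .$$

**Finite precision.** Set $\eta=\delta/(5T^3\Lambda^4n^{5/2})$. Round the entries of $D_t$ and $h_{t-1}$ on arrival, and round each dense matrix whenever it is recomputed. Tildes denote the results. We define them for all records, whether or not they survive, so they are independent of the lifetimes. Then $\tilde Q_{u,u}=\tilde D_u$ and
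$$\tilde Q_{t,u}=\tilde D_tW\tilde Q_{t-1,u}+F_{t,u}.$$
The error $F_{t,u}$ has conditional mean zero and satisfies $\|F_{t,u}\|_{\rm op}\le n\eta$. It vanishes while the Jacobian is stored through diagonal matrices.

Since $\tilde D_t$ is independent of $\tilde Q_{t-1,u}$, induction gives $\mathbb E\tilde Q_{t,u}=Q_{t,u}$. The vector $\tilde h_{u-1}$ is independent of these matrices, so $\mathbb E\tilde g_s=g_s$.

The difference $\Delta_t=\tilde Q_{t,u}-Q_{t,u}$ satisfies $\|\Delta_u\|_{\rm op}\le\eta$ and
$$\Delta_t=D_tW\Delta_{t-1}+(\tilde D_t-D_t)W\tilde Q_{t-1,u}+F_{t,u}.$$
Suppose that all earlier differences have operator norm at most $1$. Then the earlier matrices $\tilde Q$ have operator norm at most $2\Lambda$. Unrolling the recursion and using Assumption 4.2 gives
$$\|\Delta_t\|_{\rm op}\le T\Lambda(2\Lambda^2+n)\eta\le3T\Lambda^3n\eta\le1 .$$
By induction this bound holds for all $t$. Therefore
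$$\|\tilde g_s-g_s\|\le3T\Lambda^3n\eta\cdot\Lambda\sqrt n+2\Lambda\cdot\eta\sqrt n\le5T\Lambda^4n^{3/2}\eta .$$
There are at most $T$ terms and $1/p_s\le nT$, so rounding changes the output by at most $\delta$. The change has mean zero given the lifetimes. It thus adds at most $\delta^2$ to the variance.

Every stored number is a multiple of $\eta$ of size at most $2\Lambda$, and takes $O(\log(nT\Lambda/\delta))$ bits. The index, lifetime and delimiter of a record take $O(\log T)$ further bits. ∎

### B.2 Upper Bounds in Theorem 4.4

**Lemma B.1.** Let $\delta\in(0,1]$. On stable runs, RTRL has an unbiased implementation with error at most $\delta$ and memory $O(n^3\log(nT\Lambda/\delta))$.

*Proof.* RTRL maintains the $n\times n^2$ matrix $R_t=D_tWR_{t-1}+D_t(I\otimes h_{t-1}^\top)$ and returns $R_\tau^\top v$. Its entries are at most $T\Lambda^2$ in size. Round it after each step with $\eta=\delta/(T\Lambda n^{3/2})$.

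The rounding errors $F_u$ have mean zero and norm at most $n^{3/2}\eta$. The accumulated error at time $t$ is $\sum_{u\le t}P_{t,u}F_u$, which has mean zero and norm at most $\delta$. ∎

**Unbiased methods.** Let $\Psi=\Psi(0)$, $\delta=\min\{1,\varepsilon/2\}$ and $\mu=\lceil2\lambda_T\Psi/n\rceil+4$. If $\mu\ge n^2$, use Lemma B.1 and note that $n^3\le n\mu$.

Otherwise use Algorithm 1. For $\mu<s\le T$ we have $s\ge5$, and both $s$ and $n^2$ exceed $\Psi/n$. The inequality $\psi_s\le\Psi$ then forces $(s\wedge n)\sigma_s^2\le\Psi/n$. By Theorem 4.3, the variance is at most
$$\frac{\varepsilon^2}{\mu}\sum_{s>\mu}\frac{(s\wedge n)\sigma_s^2}{s}+\delta^2\le\frac{\varepsilon^2\lambda_T\Psi}{n\mu}+\delta^2\le\frac34\varepsilon^2 .$$
In both cases the memory is $O(\mathcal L^3(n+\Psi))$.

**Biased methods.** Let $s_*$ be the largest $s\in[5,T]$ with $\sigma_s\ge1/(2\lambda_T)$, or $s_*=4$ if there is none. Deleting all records of lag above $s_*$ causes a bias of norm at most
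$$\sum_{s>s_*}a_s\le\sum_{s>s_*}\frac{\varepsilon}{2\lambda_Ts}\le\frac\varepsilon2 .$$
If $5\le s\le s_*$ and $\sigma_s<1/(2\lambda_T)$, then $\sigma_s<\sigma_{s_*}$ and so $\psi_s\le\psi_{s_*}$. Hence $\psi_s\le\Psi(1/(2\lambda_T))$ for all $5\le s\le s_*$. The previous argument, with this value of $\Psi$, gives mean squared error at most $\frac14\varepsilon^2+\frac34\varepsilon^2$. ∎

## C The Hard Network

The network below absorbs order $n$ fresh bits per step into its Jacobian. It keeps up to order $n^3$ of them recoverable, while every Jacobian product stays bounded.

Let $k$ be the largest power of two with $5k\le n$, so that $k\ge4$ and $k>n/10$. Fix integers $1\le m\le k$, $1\le r\le k-1$ and $\ell\ge1$. Let $\chi_1,\dots,\chi_r\in\{\pm1\}^k$ be rows of a Hadamard matrix, orthogonal to each other and to the all-ones vector $\mathbf 1$.

**Weights.** We use five groups of units. The groups $\mathsf E,\mathsf A,\mathsf C,\mathsf C'$ have $k$ units each. The group $\mathsf B$ has $m$ units, indexed by $\mathbb Z_m$. Let $\Pi e_i=e_{i+1}$ be the cyclic shift on $\mathbb R^m$. The nonzero blocks of $W$ are
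$$W_{\mathsf{AA}}=\frac I{\gamma^+},\qquad W_{\mathsf{CA}}=W_{\mathsf{C'A}}=I,\qquad W_{\mathsf{BB}}=\frac\Pi{\gamma^+},$$
$$W_{\mathsf{BC}}=-W_{\mathsf{BC'}}=\frac{e_0\mathbf 1^\top}{\gamma^+(\gamma^+-\gamma^-)\sqrt k}.$$

**Data.** The hidden data are sign matrices $X_1,\dots,X_r\in\{\pm1\}^{m\times k}$. We write $X_{b,j}$ for row $j$ of $X_b$, viewed as a vector, and put
$$X^{(j)}=(X_{1,j},\dots,X_{r,j})\in\{\pm1\}^{rk}.$$

**Schedule.** Let $\tau=r(\ell+2m)+2$ and $j(t)=(\tau-t-1)\bmod m$. Each step has a vector $w_t\in\{0,\pm1\}^k$. The run consists of $r$ rounds followed by two idle steps, in which $w_t=0$. Round $b$ has three phases:

1. $m$ steps with $w_t=-X_{b,j(t)}$;
2. $\ell$ *charging* steps with $w_t=0$;
3. $m$ steps with $w_t=+X_{b,j(t)}$.

In each of phases 1 and 3, the index $j(t)$ takes every value exactly once.

**Inputs.** We prescribe the preactivations and realize them by setting $x_t=z_t-Wh_{t-1}$. Every preactivation equals $z^+$, except that it equals $z^-$ in the following cases:

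- unit $i$ of $\mathsf C$ at time $t$, if $w_{t,i}=-1$;
- unit $i$ of $\mathsf C'$ at time $t$, if $w_{t,i}=+1$;
- unit $i$ of $\mathsf E$ at time $t-1$, if $t$ is a charging step of round $b$ and $\chi_{b,i}=-1$.

It follows that
$$D_t^{\mathsf C}-D_t^{\mathsf C'}=(\gamma^+-\gamma^-)\operatorname{diag}(w_t). \tag{5}$$
The data $(x_\tau,h_{\tau-1},z_\tau)$ of the last step do not depend on $X$.

For $\theta=(\theta_1,\dots,\theta_r)\in\mathbb R^{rk}$, let $\Xi(\theta)$ be the $n\times n$ matrix whose $(\mathsf A,\mathsf E)$ block is $\sum_b\theta_b\chi_b^\top/\sqrt k$ and whose other entries vanish. The map $\Xi$ is an isometry, so its adjoint $\Xi^*$ is a contraction. Put $\beta=(\phi(z^+)-\phi(z^-))/2\ne0$.

**Lemma C.1 (the gradient contains the data).** If $v=\rho\,e_j^{\mathsf B}$, then $\Xi^*(G)=\kappa X^{(j)}$, where $\kappa=\rho\ell\gamma^+\beta$.

*Proof.* Let dots denote derivatives with respect to $W$ in the direction $\Xi(\theta)$, with the inputs held fixed. If $t$ is a charging step of round $b$, then $h_{t-1}^{\mathsf E}$ is $\beta\chi_b$ plus a multiple of $\mathbf 1$. Otherwise it is a multiple of $\mathbf 1$. Therefore
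$$\dot h_t^{\mathsf A}=\dot h_{t-1}^{\mathsf A}+\begin{cases}\gamma^+\beta\sqrt k\,\theta_b&\text{if $t$ is a charging step of round $b$,}\\0&\text{otherwise.}\end{cases} \tag{6}$$
By (5),
$$\dot h_{t+1}^{\mathsf B}=\Pi\dot h_t^{\mathsf B}+\frac{\langle w_t,\dot h_{t-1}^{\mathsf A}\rangle}{\sqrt k}\,e_0 . \tag{7}$$
The number added in (7) sits at position $j(t)$ at time $\tau$.

In round $b$, position $j$ receives two such numbers. The first uses $-X_{b,j}$ and the value of $\dot h^{\mathsf A}$ before charging. The second uses $+X_{b,j}$ and the value after charging. By (6), their sum is $\ell\gamma^+\beta\langle X_{b,j},\theta_b\rangle$. Summing over $b$ gives $\langle G,\Xi(\theta)\rangle=\kappa\langle X^{(j)},\theta\rangle$ for every $\theta$. ∎

Let $\mathcal X$ be the set of $m\times k$ sign matrices with operator norm at most $4\sqrt k$. By Lemma F.1 and Markov's inequality, $|\mathcal X|\ge2^{mk-1}$.

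**Lemma C.2 (stability).** There is $\Lambda_0\ge1$, depending only on $\phi$, such that the run satisfies Assumption 4.2 with $\Lambda=\Lambda_0$ whenever $X_1,\dots,X_r\in\mathcal X$ and $\|v\|\le1$.

*Proof.* The norms of the six blocks of $W$ and the values $\phi(z^\pm)$ are bounded in terms of $\phi$. It remains to bound $y'=P_{t,u}y$ for a unit vector $y$ and $t>u$.

The vector $y'$ vanishes on $\mathsf E$ and on the unused units. Its $\mathsf A$ part is $y^{\mathsf A}$, and its $\mathsf C$ and $\mathsf C'$ parts have norm at most $1$. Its $\mathsf B$ part is
$$\Pi^{t-u}y^{\mathsf B}+\frac{\langle\mathbf 1,y^{\mathsf C}-y^{\mathsf C'}\rangle}{(\gamma^+-\gamma^-)\sqrt k}\,\Pi^{t-u-1}e_0+\frac{\Pi^{t-\tau}}{\sqrt k}\Big(\sum_{i=u+1}^{t-1}e_{j(i)}w_i^\top\Big)y^{\mathsf A}. \tag{8}$$
The first two terms have norms at most $1$ and $2/|\gamma^+-\gamma^-|$.

In the sum over $i$, a complete round contributes zero, and at most two rounds are incomplete. An incomplete round $b$ contributes $X_b$ multiplied on the left by a diagonal matrix with entries in $\{0,\pm1\}$. The last term of (8) therefore has norm at most $8$. ∎

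## D Lower Bounds – Gradient Estimation

In this section $X_1,\dots,X_r$ are independent and uniform on $\mathcal X$, the index $j$ is uniform on $\mathbb Z_m$, and $v=\rho\,e_j^{\mathsf B}$ with $\rho>0$.

**Lemma D.1.** Suppose that an online method satisfies $\mathbb E\|\hat G-G\|^2\le\kappa^2rk/10$, on average over $X$, $j$ and $\omega$. Then its memory is at least $kmr/4$.

*Proof.* The string $M_\tau$ does not depend on $j$, and the data of the last step are constant. From $(M_\tau,\omega)$ we can therefore compute the output $\hat G_j$ for every $j$. Guess $X^{(j)}$ by the signs of $\Xi^*(\hat G_j)/\kappa$.

By Lemma C.1, each wrong sign contributes at least $\kappa^2$ to $\|\Xi^*(\hat G_j-G)\|^2$. The average error probability of the $kmr$ guesses is thus at most $1/10$. Fano's inequality for each bit and concavity of the binary entropy give, in bits,
$$H(X\mid M_\tau,\omega)\le kmr/2 .$$
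On the other hand, $H(X\mid\omega)\ge r(km-1)\ge3kmr/4$. The memory strings are prefix-free, so
$$\mathbb E|M_\tau|\ge H(M_\tau\mid\omega)\ge I(X;M_\tau\mid\omega)\ge kmr/4 .\qquad∎$$

**Lemma D.2 (choice of parameters).** For an integer $s\ge5$ and $R\in[1,\infty]$, set
$$m=\min\{k,\lfloor s/5\rfloor\},\qquad r=\min\{k-1,\lfloor s/(5m)\rfloor,\lfloor R\rfloor\},\qquad\ell=\lfloor s/(5r)\rfloor .$$
Then $1\le r\le m\le\ell$, $\ \ell\ge s/(10r)$, $\ \tau\le s$, and
$$\frac{kmr}4\ge\frac n{8000}\min\{s,\ n^2,\ (s\wedge n)R\}. \tag{9}$$

*Proof.* We use $\lfloor y\rfloor\ge y/2$ for $y\ge1$. Since $5m\le s$, we have $r\ge1$. Since $5rm\le s$, we have $\ell\ge m$, $\ell\ge s/(10r)$ and $\tau\le3s/5+2\le s$. If $m=k$, then $r<m$. Otherwise $s/(5m)<2$, and so $r=1$.

Finally, $k>n/10$, $m\ge(s\wedge n)/10$ and $mr\ge\min\{mk/2,\ s/10,\ mR/2\}$. Together with $n(s\wedge n)\ge\min\{s,n^2\}$, these give (9). ∎

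We will also use *averaging*. If an unbiased method has memory $S$, then the mean of $N$ independent copies has memory at most $NS$ and $N$ times smaller variance.

### D.1 Lower Bounds in Theorem 4.4

Let $C_0=\max\{1,\ 100\Lambda_0^2/|\gamma^+\beta|\}$ and fix $5\le s\le T$.

**Case $\sigma_s\ge C_0$, arbitrary methods.** Apply Lemma D.2 with $R=\sigma_s^2/C_0^2$, and take $\rho=a_s/(\Lambda_0^2\sqrt n)\le1$. The runs are stable by Lemma C.2. For every lag $s'\le\tau\le s$, equation (2) gives
$$\|g_{s'}\|\le\Lambda_0\cdot\rho\cdot\Lambda_0\sqrt n=a_s\le a_{s'} .$$
So Assumption 4.3 holds. Using $k>n/10$, $\ell\ge s/(10r)$ and $r\le R$, we obtain
$$\kappa^2rk=\frac{a_s^2\ell^2r(\gamma^+\beta)^2k}{\Lambda_0^4n}\ge\frac{(sa_s)^2(\gamma^+\beta)^2}{1000\,\Lambda_0^4R}\ge10\varepsilon^2 .$$
Lemma D.1 therefore applies to any method with mean squared error at most $\varepsilon^2$. Its memory is at least the right side of (9), which is at least $\psi_s/(8000C_0^2)$. This proves the bound on $S_{\rm all}$.

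**Case $\sigma_s<C_0$, unbiased methods.** Take an unbiased method with memory $S$ and average $N=\lceil C_0^2/\sigma_s^2\rceil\le2C_0^2/\sigma_s^2$ copies. The first case applies with accuracy $\varepsilon/\sqrt N$ and some $R\ge1$. By (9), $NS\ge n(s\wedge n)/8000$. Hence
$$S\ge\frac{n(s\wedge n)\sigma_s^2}{16000\,C_0^2}\ge\frac{\psi_s}{16000\,C_0^2}.$$
The two cases together prove the bound on $S_{\rm unb}$. ∎

### D.2 Proof of Theorem 4.1

Apply Lemma D.2 with $s=T$ and $R=\infty$, and take $\rho=1$. We show that the part of the gradient identified in Lemma C.1 is a constant fraction of the whole:
$$\mathbb E\|G\|^2\le C_1\kappa^2rk \tag{10}$$
for some $C_1\ge1$ depending only on $\phi$.

Write $G=\sum_t\nu_th_{t-1}^\top$ with $\nu_t=Q_{\tau,t}^\top v$. We have $\|\nu_t\|\le\Lambda_0$ and $\|h_{t-1}\|\le\Lambda_0\sqrt n$. The structure of $\nu_t$ can be read from (8).

- The rows of $G$ in $\mathsf E$ and in the unused units vanish.

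- The vector $\nu_t^{\mathsf B}$ has one nonzero entry, whose position cycles with period $m$. Each row in $\mathsf B$ is thus a sum of at most $2\tau/m$ terms. These rows contribute at most $Cn\tau^2/m$ to $\|G\|^2$.

- The vectors $\nu_t^{\mathsf C}$ and $\nu_t^{\mathsf C'}$ vanish unless $j(t)=j$. These rows contribute at most $Cn\tau^2/m^2$.

- We have $\nu_t^{\mathsf A}=\gamma^+k^{-1/2}\sum_{i>t,\ j(i)=j}w_i$. For $t$ in round $b$, this is $0$ or $\gamma^+X_{b,j}/\sqrt k$. So the rows in $\mathsf A$ form the matrix $\gamma^+k^{-1/2}\sum_bX_{b,j}y_b^\top$, where each $y_b$ is a sum of at most $3\ell$ hidden states. They contribute at most $Cnr\ell^2\|Z\|_{\rm op}^2/k$, where $Z=[X_{1,j},\dots,X_{r,j}]$.

The set $\mathcal X$ is invariant under sign changes of columns, so each $X_{b,j}$ is uniform on $\{\pm1\}^k$. Hence $Z$ has independent uniform signs, and $\mathbb E\|Z\|_{\rm op}^2\le8k$ by Lemma F.1. Moreover, $\tau\le5r\ell$ and $r\le m$ give $\tau^2/m\le25r\ell^2$. Altogether $\mathbb E\|G\|^2\le Cnr\ell^2$, which proves (10).

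If the relative mean squared error is at most $1/(10C_1)$, then Lemma D.1 and (9) give memory at least $S_0/8000$. This is (i). Part (ii) follows by averaging $\lceil10C_1(1+V)\rceil$ copies. ∎

### D.3 Proof of Corollary 4.2

Use the schedule of Appendix C with the parameters of Section D.2, and start both layers at zero. In (4), take
$$\Gamma_1=I_k,\quad U_1=0\in\mathbb R^{k\times r},\quad U_2=\begin{bmatrix}I_k\\I_k\end{bmatrix},\quad U_3=\frac{e_0\,[\mathbf 1^\top,\,-\mathbf 1^\top]}{\gamma^+-\gamma^-},\quad\Gamma_2=\Pi .$$
Writing the second layer in the Fourier basis makes $\Pi$ diagonal, so this network is of the required form. Let $x_t=(z_t^{\mathsf C},z_t^{\mathsf C'})$. Let $u_t=e_b$ in the charging steps of round $b$, and $u_t=0$ otherwise.

Then $y_t=0$ for all $t$. At time $t$, the second layer receives a fixed multiple of $\langle\mathbf 1,w_t\rangle e_0$. These contributions cancel within each round, so the data of the last step do not depend on $X$.

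As in Lemma C.1, the gradient of coordinate $j+1$ of $y'_\tau$ with respect to $U_1$ is $\ell\,[X_{1,j},\dots,X_{r,j}]$. The index shifts by one because (4) has no delay between layers. This gradient has squared norm $\ell^2rk$. The proof of Lemma D.1 with $\kappa=\ell$, followed by (9), gives memory at least $S_0/8000$. ∎

## E Sample Complexity – Proof of Theorem 4.5

### E.1 The Teachers

Use the construction of Appendix C with
$$\ell=1,\qquad r=k-1,\qquad m=\min\{k,\lfloor T/(3k)\rfloor\}\ge1 .$$
Put $d=rk$. Then $d=\Theta(n^2)$ and $dm=\Theta(S_0)$. Take $z^\pm=\pm1$ on $\mathsf E$ and $z^\pm=\pm n^2$ on all other units. Thus $\gamma^+=1$, $\gamma^-=0$ and, on $\mathsf E$, $\beta=1/2$.

To draw an input sequence, choose all entries of $X$ as independent uniform signs, and choose $J$ independently and uniformly from $\mathbb Z_m$. Generate the inputs of Appendix C, followed by $(-J)\bmod m$ further idle steps. The length is at most $\tau+m-1\le3km\le T$. The learner does not learn the length until the sequence ends.

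For $\theta\in[-d^{-1/2},d^{-1/2}]^d$, the teacher has weights $W+2\Xi(\theta)$. Its output $f_\theta(x)$ is the final value of unit $0$ of $\mathsf B$, minus $n^2$. The inputs are computed from $W$, so their distribution does not depend on $\theta$.

**Lemma E.1.** $f_\theta(x)=\langle\theta,X^{(J)}\rangle$.

*Proof.* Compare the teacher with the network $W$ on the same inputs. The group $\mathsf E$ has no incoming weights and is unaffected. As long as no preactivation changes sign, the difference of the two hidden states obeys (6) and (7) exactly, with $2\theta$ in place of $\theta$.

In that case the preactivations in $\mathsf A,\mathsf C,\mathsf C'$ move by at most $r\sqrt{k/d}=\sqrt r$. Those in $\mathsf B$ move by at most $2r\sqrt{kr}\le2k^2$. Both amounts are below $n^2$, so by induction on time no sign changes.

By the computation in Lemma C.1, position $J$ of $\mathsf B$ has moved by $\langle\theta,X^{(J)}\rangle$ at time $\tau$. The extra idle steps rotate it to position $0$. ∎

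### E.2 Lower Bound

The coordinates of $X^{(J)}$ are orthonormal functions of $x$. Given a predictor $\hat f$, put $\hat\theta=\mathbb E_x[\hat f(x)X^{(J)}]$. By Bessel's inequality, the risk is at least $\mathbb E\|\hat\theta-\theta\|^2$.

Consider one training sequence, and condition on the seed and on all earlier observations. Let $M$ be the working memory at time $\tau$. The later inputs do not depend on $X$, so everything the learner retains from this sequence is a function of
$$O=(M,J,Y).$$
We give it all of $O$. The law of $(X,M,J)$ does not depend on $\theta$, and $J$ is independent of $(X,M)$.

**Mutual information.** We work in nats. The vectors $X^{(j)}$ are independent and identically distributed, so
$$I(X^{(J)};M,J)=\frac1m\sum_jI(X^{(j)};M)\le\frac{I(X;M)}m\le\frac{S\ln2}m .$$
The standard logistic law has variance $\pi^2/3$ and differential entropy $2$. Also $\|\theta\|\le1$. Since the Gaussian maximizes entropy for a given variance,
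$$I(X^{(J)};Y\mid M,J)\le\tfrac12\ln\big(2\pi e(1+\pi^2/3)\big)-2\le0.15 .$$
Therefore $I(X^{(J)};O)\le S\ln2/m+0.15$.

**Fisher information.** Let $p$ be the logistic density, which satisfies $|p'/p|\le1$. Given $(M,J)$, the label has density $\mathbb E[\,p(y-\langle\theta,X^{(J)}\rangle)\mid M,J\,]$. This is a finite mixture, so it is smooth in $\theta$. The score of $O$ is
$$\zeta(O)=-\,\mathbb E\Big[\frac{p'}{p}\big(Y-\langle\theta,X^{(J)}\rangle\big)\,X^{(J)}\ \Big|\ O\Big].$$
Let $u(O)$ be a unit vector in the direction of $\zeta(O)$. Then
$$\|\zeta(O)\|\le\mathbb E\big[\,|\langle u(O),X^{(J)}\rangle|\ \big|\ O\,\big].$$
Jensen's inequality, Lemma F.2 and $S\ge n\ge m$ give
$$\mathbb E\|\zeta(O)\|^2\le4I(X^{(J)};O)+2\ln2\le\frac{3S}m+2\le\frac{5S}m .$$

The conditional scores of successive sequences are martingale differences. The Fisher information of the whole training transcript therefore has trace at most $5KS/m$. By Lemma F.3 with $w=d^{-1/2}$, the worst-case risk is at least
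$$\frac{d^2}{5KS/m+\pi^2d^2}\ge\frac1{15}\min\Big\{1,\ \frac dK\cdot\frac{dm}S\Big\}.$$

### E.3 Upper Bound

Let $q=\min\{d,\lfloor S/m\rfloor\}$. Since $m\le S\le S_0=O(dm)$, we have $q=\Theta(S/m)$.

The entries of $X$ can be read from the inputs to $\mathsf C$ as they arrive. For each sequence, the learner selects the next $q$ of the $d$ coordinates in cyclic order. It stores these coordinates of $X^{(j)}$ for every $j$, using $qm\le S$ bits.

When the sequence ends, its length reveals $J$. The learner records $YX_i^{(J)}$ for each selected $i$. This is an unbiased estimate of $\theta_i$ with second moment at most $1+\pi^2/3<5$.

If $Kq\ge d$, every coordinate is selected at least $Kq/(2d)$ times. Averaging the estimates and predicting $\langle\hat\theta,X^{(J)}\rangle$ gives risk at most $10d^2/(Kq)$. The zero predictor always has risk at most $1$. The better of the two matches the lower bound. Substituting $d=\Theta(n^2)$ and $dm=\Theta(S_0)$ completes the proof. ∎

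## F Useful Facts

**Lemma F.1.** If $Z$ has independent uniform signs and at most $k$ rows and $k$ columns, then $\mathbb E\|Z\|_{\rm op}^2\le8k$.

*Proof.* Let $Z'$ be a standard Gaussian matrix with signs $Z$. Then $\mathbb E[Z'\mid Z]=\sqrt{2/\pi}\,Z$. We have $\mathbb E\|Z'\|_{\rm op}\le2\sqrt k$ (Vershynin, 2018, Theorem 7.3.1), and $\operatorname{Var}\|Z'\|_{\rm op}\le1$ by the Gaussian Poincaré inequality. Jensen's inequality gives $\mathbb E\|Z\|_{\rm op}^2\le\frac\pi2(4k+1)\le8k$. ∎

**Lemma F.2.** Let $Z$ be uniform on $\{\pm1\}^d$, let $O$ be any random variable, and let $u(O)$ be a unit vector. With information measured in nats,
$$\mathbb E\langle u(O),Z\rangle^2\le4I(Z;O)+2\ln2 .$$

*Proof.* For a fixed unit vector $u$ and an independent standard Gaussian $g$,
$$\mathbb Ee^{\langle u,Z\rangle^2/4}=\mathbb Ee^{g\langle u,Z\rangle/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$
Now apply the Donsker–Varadhan inequality to $\langle u(O),Z\rangle^2/4$, comparing the joint law of $(Z,O)$ with the product of its marginals. ∎

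**Lemma F.3 (van Trees inequality; Gill and Levit, 1995).** Let $\theta\in[-w,w]^d$ have independent coordinates with density $w^{-1}\cos^2(\pi\theta_i/(2w))$. Suppose that the observation has a density that is continuously differentiable in $\theta$. Suppose also that, for every $\theta$, its score has mean zero and its Fisher information has trace at most $\mathcal I$. Then every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathcal I+d\pi^2/w^2}.$$
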